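# The optimal convergence radius of a one parameter Jarratt-type method in Banach spaces under center-Lipschitz and remainder conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal radius of local convergence of a one parameter Jarratt-type method in Banach spaces under two hypotheses: a center-Lipschitz condition on the derivative, with constant $L_0$, and a quadratic bound on the Newton remainder, with constant $L$. No separate bound on the norm of the derivative is imposed. For all $L_0$, $L$ and every nonzero parameter, the worst-case error of one step is given by the solution of a scalar functional equation. The resulting radius is strictly larger than those of Argyros, González and Khattri. On any larger ball the first iterate can leave the domain of the operator, and for $L\ge 3L_0$ the method can cycle. For Jarratt's method with $L=L_0$ the radius is $0.422\ldots/L_0$, where the earlier theorems give less than $0.207/L_0$. If the derivative is Lipschitz with constant $\bar L$, we obtain for Jarratt's method the radius $0.538\ldots/\bar L$, which is not claimed to be optimal.

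**Keywords:** Banach space; Jarratt's method; local convergence; optimal radius of convergence

**Classification:** 65J15, 47J25, 65H10

## 1. Introduction

Let $X,Y$ be Banach spaces, $D\subseteq X$ an open convex set and $F:D\to Y$ a Fréchet differentiable operator. We approximate a solution $x^\star$ of

$$F(x)=0 \tag{1.1}$$

by the method

$$\begin{cases} y_n=x_n-F'(x_n)^{-1}F(x_n),\\ z_n=y_n+\frac13F'(x_n)^{-1}F(x_n),\\ H_n=F'(x_n)^{-1}(F'(z_n)-F'(x_n)),\\ x_{n+1}=y_n-\frac{3\alpha}{4}\left(I+\frac32H_n\right)^{-1}H_n(y_n-x_n),\end{cases} \tag{1.2}$$

where $\alpha\ne0$ is real. For $\alpha=1$ this is Jarratt's method [11]. Semilocal results for Jarratt-type methods under conditions on higher derivatives can be found in [1], [9].

Write $U(x,r)$ for an open ball and put $D_0=D\cap U(x^\star,1/L_0)$. Argyros, González and Khattri [5] proved local convergence of (1.2) under the following conditions, with $L_0,L>0$:

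**(C₁)** $F(x^\star)=0$ and $F'(x^\star)$ has a bounded inverse;

**(C₂)** $\|F'(x^\star)^{-1}(F'(x)-F'(x^\star))\|\le L_0\|x-x^\star\|$ on $D$;

**(C₃)** $\|F'(x^\star)^{-1}(F(x)-F'(x)(x-x^\star))\|\le \frac L2\|x-x^\star\|^2$ on $D_0$;

**(C₄)** $\|F'(x^\star)^{-1}F'(x)\|\le M<3$ on $D_0$.

Later papers give sufficient radii for related Jarratt-type methods, under conditions on the first derivative [2]–[4] or on derivatives up to order three [6]. For Newton's method the optimal radius is known under Lipschitz and majorant conditions [10], [12], [14]. We know of no corresponding result for (1.2).

In this paper we drop (C₄) and find the optimal radius under (C₁)–(C₃), for all $\alpha\neq 0$, $L_0$ and $L$. Consequently no argument based on these three conditions can enlarge it. The main step is to estimate all linear combinations of two Newton-like points at once. These combinations satisfy an identity that closes up into a functional equation, and we show that its solution is attained in the limit by operators in finite dimension. The general plan of finding a worst case by interpolating extremal data is that of performance estimation [8], which was carried out for univariate second-order methods in [13].

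Section 2 contains the convergence theorem, its optimality, closed forms of the error bound, and a second theorem for Lipschitz derivatives. Section 3 gives numerical values.

## 2. Local convergence analysis

We begin with some constants and scalar functions. Put

$$\beta=\frac\alpha2,\qquad \ell=\min\Big\{\frac{L}{2L_0},\frac32\Big\},\qquad \mu=\min\Big\{\ell,\frac12\Big\},\qquad R=\frac1{1+\sqrt\ell}.$$

For $0\le t<R$ define

$$g_1=\frac{\ell t}{1-t},\qquad g_2=\frac{1+2g_1}{3},\qquad g_3=t(1+g_1)=\frac t2+\frac32tg_2 .$$

Then $g_1^2<\ell$ and $g_3<1$, and $g_3\to1$ as $t\to R$. For $|c|\le\mu$ let

$$\chi_c(s)=\frac{(c+\ell)s}{3}+\Big(\frac12-\ell\Big)s^2-\frac12,\qquad \psi(c)=\max_{1/3\le s\le1}\chi_c(s).$$

We have $\chi_c(1/3)\ge-\frac12$ and $\chi_c(1)\ge-\ell$. Also $\chi_c(s)\le(c+\frac12)s^2-\frac12\le c$ on $[\frac13,1]$. Hence $-\mu\le\psi(c)\le c$. Define the compact sets

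$$K_0=\{(f,v):|f|\le\mu,\ |v|\le1,\ |v-f|\le\ell\},$$
$$K=\{(c,f,v):|c|\le\mu,\ \psi(c)\le f\le c,\ (f,v)\in K_0\}.$$

Notice that $(f,f,v)\in K$ for every $(f,v)\in K_0$, and that $v-f$ takes both values $\pm\ell$ on $K_0$. Next put

$$B(c)=\min\Big\{\mu g_2^2,\ \frac12\Big(g_2^2-\frac19\Big)+\frac c9\Big\},\qquad Z(c)=B(c)+\ell g_2^2 .$$

Since $B(c)\ge-\ell/9$, we get $3Z(c)\ge\frac43\ell g_1(1+g_1)\ge\frac43g_1^4\ge\frac13(4g_1^2-1)$. Thus

$$Z(c)\ge0,\qquad 3Z(c)\ge g_2(2g_1-1). \tag{2.1}$$

For a continuous function $u:\mathbb R\to\mathbb R$ define

$$\Gamma_u(c)=\min_{0\le\gamma\le1}\big\{3\gamma Z(c)+g_2(1-\gamma+u(2\gamma))\big\}, \tag{2.2}$$

$$(T_tu)(p)=\frac t2u(-2p)+t\max_{(c,f,v)\in K}\Big\{\Big(p-\frac12\Big)v-(p+1)f+\frac32\Gamma_u(c)\Big\}. \tag{2.3}$$

Let $\mathcal U_t$ be the set of continuous $u$ for which $u(p)-g_1|p|$ is bounded, with the uniform distance.

**Lemma 2.1.** *Let $0<t<R$.*

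(a) *$T_t$ has a unique fixed point $u_t$ in $\mathcal U_t$. If $\nu$ is continuous, $\nu(p)-g_1|p|$ is bounded above and $\nu\le T_t\nu$, then $\nu\le u_t$. If $\nu\in\mathcal U_t$ and $\nu\ge T_t\nu$, then $\nu\ge u_t$.*

(b) *The formulas $N(p,q)=|q|u_t(p/q)$ and $N(p,0)=g_1|p|$ define a norm on $\mathbb R^2$.*

(c) *The function*

$$g(t)=|\beta|\,u_t(1/\beta-1)$$

*is positive and continuous, $g(t)/t$ is nondecreasing, and $g(t)\to\infty$ as $t\to R$. Hence $g(t)=1$ has a unique root $\rho\in(0,R)$.*

(d) *$g_1(\rho)\le1$.*

*Proof.* (a) Write $u=g_1|p|+W$. Since $tg_1+t\ell=g_1$, the map $T_t$ sends $W$ to

$$\frac t2W(-2p)+t\max_K\Big\{p(v-f)-\ell|p|-\frac v2-f+\frac32\Gamma_u(c)\Big\}, \tag{2.4}$$

which is bounded and continuous. The map $T_t$ is monotone, and $T_t(u+a)=T_tu+g_3a$ for constants $a$. As in Blackwell's criterion [7], it is therefore a contraction of $\mathcal U_t$ with factor $g_3$. If $\nu\le T_t\nu$ and $a=\sup(\nu-u_t)<\infty$, then $\nu\le T_t(u_t+a)=u_t+g_3a$, so $a\le0$. The reverse comparison is proved in the same way.

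(b) The map $T_t$ preserves nonnegativity, so $u_t\ge0$. Taking $c=f=v=-\mu$ in (2.3) gives

$$\inf u_t\ge\frac{3\mu t}{2(1-g_3)}>0. \tag{2.5}$$

Let $\sigma(p)$ be the maximum in (2.3) for $u=u_t$. We have $\Gamma_{u_t}\ge0$, and $(-f,-f,-v)\in K$ whenever $(c,f,v)\in K$. So $\sigma$ is also the maximum of the absolute values of the same affine functions of $p$. Iterating the fixed point equation gives

$$u_t(p)=t\sum_{i\ge0}(t/2)^i\sigma((-2)^ip).$$

Thus $N$ is a sum of seminorms. It is a norm by (2.5) and $g_1>0$.

(c) For fixed $W$, expression (2.4) depends continuously on $t$ in the uniform norm. The contraction factor is locally bounded away from $1$, so $g$ is continuous.

Let $t<t'$. For $u\ge0$ we have $T_tu\le(t/t')T_{t'}u$, because $g_2$ and $Z$ increase with $t$. By (a), $u_t\le u_{t'}$, and then $u_t=T_tu_t\le(t/t')u_{t'}$. The limit at $R$ follows from (2.5).

(d) This is clear if $\ell\le1$. If $\ell>1$, take $t=1/(1+\ell)\in[2/5,R)$, so that $g_1=g_2=1$. For $\nu(p)=|p+1|$ we have $\Gamma_\nu=2$. The points $\mp(\frac12,\frac12,\frac12-\ell)$ of $K$ give

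$$T_t\nu(p)\ge p-\tfrac12+\tfrac{15}4t\ge p+1,\qquad T_t\nu(p)\ge-p+\tfrac12+\tfrac94t\ge-(p+1).$$

By (a), $u_t\ge\nu$. Hence $g(t)\ge1$ and $\rho\le t$. □

We set $g(0)=0$ and state the local convergence result.

**Theorem 2.2.** *Suppose that (C₁)–(C₃) hold, $0<r\le\rho/L_0$ and $U(x^\star,r)\subseteq D$. Then for every $x_0\in U(x^\star,r)$ the sequence (1.2) is well defined, remains in $U(x^\star,r)$ and converges to $x^\star$. With $t_n=L_0\|x_n-x^\star\|$,*

$$\|y_n-x^\star\|\le g_1(t_n)\|x_n-x^\star\|,\qquad \|z_n-x^\star\|\le g_2(t_n)\|x_n-x^\star\|, \tag{2.6}$$

$$\|x_{n+1}-x^\star\|\le g(t_n)\|x_n-x^\star\|\le\frac{L_0}{\rho}\|x_n-x^\star\|^2. \tag{2.7}$$

*Moreover, $x^\star$ is the only solution of (1.1) in $D\cap U(x^\star,2/L_0)$.*

*Proof.* Regard all spaces as real. Replacing $F$ by $\xi\mapsto L_0F'(x^\star)^{-1}F(x^\star+\xi/L_0)$, we may assume that $x^\star=0$, $F'(0)=I$ and $L_0=1$. Put $Q=F-I$.

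By (C₂) and the mean value inequality, $\|Q(\xi)\|\le\frac12\|\xi\|^2$. This proves uniqueness, which is as in [5]. On $D_0$ we now have

$$\|Q'(\xi)\|\le\|\xi\|,\qquad\|Q'(\xi)\xi-Q(\xi)\|\le\ell\|\xi\|^2,\qquad\|Q(\xi)\|\le\mu\|\xi\|^2. \tag{2.8}$$

The last bound holds because the derivative of $s\mapsto Q(s\xi)/s$ has norm at most $\ell\|\xi\|^2$.

Consider one step from $x$, where $0<t=\|x\|<r$. Denote the intermediate points by $y,z$ and the result by $x^+$. Put $E=Q'(x)$. The operator $I+E$ is invertible, and

$$y=Ex-Q(x)-Ey,\qquad z=\frac{x+2y}3. \tag{2.9}$$

This gives (2.6). By Lemma 2.1(d), $y$ and $z$ lie in $U(0,r)$. Put

$$G=Q'(z),\qquad C=I+\tfrac32G-\tfrac12E.$$

Since $\|C-I\|\le g_3<1$, the operator $I+\frac32H=(I+E)^{-1}C$ is invertible. Let $w=x-C^{-1}F(x)$. Then (1.2) becomes

$$x^+=(1-\beta)y+\beta w,\qquad w=\tfrac32G(x-w)-\tfrac12E(x-w)-Q(x). \tag{2.10}$$

From (2.9) and (2.10) we obtain, for all real $p$ and $\gamma$,

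$$py+w=\Big(p-\frac12\Big)Ex-(p+1)Q(x)+\frac12E(-2py+w)+\frac32G(x-w), \tag{2.11}$$

$$x-w=3\gamma z+(1-\gamma)x-(2\gamma y+w). \tag{2.12}$$

Define $\nu(p)=\|py+w\|/t$. We show that $\nu\le T_t\nu$. Fix $p$ and a functional $\lambda$ of norm one that norms $py+w$. Put

$$P(s)=\lambda Q(sx)/t^2,\qquad c_0=9P(1/3),\qquad f=P(1),\qquad v=P'(1).$$

By (2.8), $(f,v)\in K_0$, $|c_0|\le\mu$, $|P'(s)|\le s$ and $|(P(s)/s)'|\le\ell$. Therefore, for $s\in[\frac13,1]$,

$$f\ge P(s)-\frac{1-s^2}2\ge s\Big(\frac{c_0}3-\ell\Big(s-\frac13\Big)\Big)-\frac{1-s^2}2=\chi_{c_0}(s).$$

With $c=\max\{c_0,f\}$ it follows that $(c,f,v)\in K$.

The mean value inequality on the segment from $x/3$ to $z$ gives

$$\|Q(z)-Q(x/3)\|\le\tfrac12\big(g_2^2-\tfrac19\big)t^2.$$

Together with (2.8), this yields $\lambda Q(z)\le B(c)t^2$ and $\lambda Gz\le Z(c)t^2$. Since $\|G\|\le g_2t$, identity (2.12), used with the best $\gamma\in[0,1]$, gives $\lambda G(x-w)\le t^2\Gamma_\nu(c)$. Applying $\lambda$ to (2.11), we conclude that $\nu(p)\le T_t\nu(p)$.

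Also $\nu(p)\le g_1|p|+\nu(0)$. Hence $\nu\le u_t$ by Lemma 2.1(a), and

$$\|x^+\|=|\beta|\,t\,\nu(1/\beta-1)\le g(t)t\le t^2/\rho<t.$$

Induction gives (2.7) and $t_n\le\rho(t_0/\rho)^{2^n}\to0$. □

To prove optimality we need a smoothing lemma. Let $X$ be a finite-dimensional real normed space. Call a locally Lipschitz map $Q:X\to X$ with $Q(0)=0$ *$\kappa$-admissible* if, almost everywhere,

$$\|Q'(\xi)\|\le\kappa\|\xi\|,\qquad\|Q'(\xi)\xi-Q(\xi)\|\le\kappa\ell\|\xi\|^2.$$

**Lemma 2.3.** *Let $Q$ be $\kappa$-admissible. Let $a_i$ be finitely many distinct nonzero points, and let $E_i$ be linear operators with*

$$\|E_i\|\le\kappa\|a_i\|,\qquad\|E_ia_i-Q(a_i)\|\le\kappa\ell\|a_i\|^2. \tag{2.13}$$

*For every $\kappa'>\kappa$ there is a $\kappa'$-admissible $C^1$ map $\tilde Q$ with $\tilde Q(a_i)=Q(a_i)$ and $\tilde Q'(a_i)=E_i$.*

*Proof.* Let $Q_1(\xi)=\int Q(A\xi)\pi(A)\,dA$, where $\pi$ is a smooth probability density on the matrices with $\|A-I\|\le\delta<1$. For $\xi\ne0$, the point $A\xi$ avoids any given null set for almost every $A$. Differentiation under the integral therefore gives the two inequalities for $Q_1$, with constant $\kappa(1+\delta)^2$.

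Near a point $\xi_0\neq0$, write $\xi=A_\xi\xi_0$ with $A_\xi$ invertible and smooth in $\xi$. The substitution $A\mapsto AA_\xi^{-1}$ shows that $Q_1$ is smooth there. The derivative bound then makes $Q_1$ a $C^1$ map on $X$.

As $\delta\to0$, $Q_1(a_i)\to Q(a_i)$. Add to $Q_1$ the vectors $Q(a_i)-Q_1(a_i)$, multiplied by fixed bump functions with disjoint supports away from $0$. For small $\delta$ this gives a $\kappa''$-admissible $C^1$ map $Q_2$ with $\kappa<\kappa''<\kappa'$ and $Q_2(a_i)=Q(a_i)$.

Finally, take a smooth logarithmic cutoff $\theta:X\to[0,1]$. It equals $1$ near $0$, is supported in $U(0,\delta')$, and satisfies $\|\xi\|\,\|\theta'(\xi)\|\le\delta'$. Put

$$\tilde Q(\xi)=Q_2(\xi)+\sum_i\theta(\xi-a_i)\,(E_i-Q_2'(a_i))(\xi-a_i).$$

On $U(a_i,\delta')$, as $\delta'\to0$, the value of $\tilde Q$ is $Q(a_i)+o(1)$. Its derivative there is a convex combination of $E_i$ and $Q_2'(a_i)$, plus $o(1)$. So $\tilde Q$ is $\kappa'$-admissible for small $\delta'$. □

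By an *example* we mean a $C^1$ map $F:X\to X$ on a finite-dimensional real normed space, with $x^\star=0$, that satisfies (C₁) and satisfies the inequalities in (C₂), (C₃) on all of $X$.

**Theorem 2.4.** *Let $L_0,L>0$ and $\alpha\ne0$.*

(i) *For $0<t<R$, the supremum of $\|x_1\|$ over all examples and all $x_0$ with $\|x_0\|=t/L_0$ equals $g(t)t/L_0$. The supremum is unchanged if only the spaces $\mathbb R^n$, $n\geq1$, with the max-norm are allowed.*

(ii) *For every $r>\rho/L_0$ there are an example, an open ball $D\supset\overline U(0,r)$ and $x_0\in U(0,r)$ such that $x_1\notin D$. Thus (1.2) breaks down for $F|_D$, and Theorem 2.2 fails for every larger radius.*

(iii) *If $L\ge3L_0$, then for every $r>\rho/L_0$ there are an example and $x_0\in U(0,r)$ with $x_2=x_0\ne x_1$.*

*Proof.* Assume $L_0=1$ and fix $t\in(0,R)$. When $D=X$, the one-step estimate in the preceding proof holds for every $t<R$, since $\|z\|\le tg_2<2/3$. This is the upper bound in (i). We construct the examples in four steps.

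*Step 1: functions of two variables.* Let $|c|\le\mu$ and $\psi(c)\le f\le c$. We construct a locally Lipschitz function $\varphi=\varphi_{c,f}$ on $\mathbb R^2$, with $\varphi(0,0)=0$, such that, writing $d=|s|+|h|$,

$$|\varphi_s|\le d,\qquad|\varphi_h|\le d,\qquad|s\varphi_s+h\varphi_h-\varphi|\le\ell d^2\quad\text{a.e.}, \tag{2.14}$$

$$\varphi(t,0)=ft^2,\qquad\varphi(t/3,\,2tg_1/3)=B(c)t^2. \tag{2.15}$$

Let $s_0$ maximize $\chi_c$ on $[\frac13,1]$, with $s_0=1$ if $\ell\le\frac12$. Define the continuous function

$$P_0(s)=\begin{cases}cs^2,&0\le s\le\frac13,\\ (c+\ell)s/3-\ell s^2,&\frac13\le s\le s_0,\\ \psi(c)+\frac12-\frac12s^2,&s_0\le s\le1,\\ \psi(c)s^2,&s\ge1.\end{cases}$$

Almost everywhere it satisfies

$$|P'|\le s,\qquad|sP'-P|\le\ell s^2,\qquad sP'\le2P. \tag{2.16}$$

This is clear on the first and last pieces. On the second piece, $P_0'=\chi_c'-s\in[-s,0]$, $sP_0'-P_0=-\ell s^2$, and $P_0/s^2$ is nonincreasing. If the third piece is present, then $\chi_c'(s_0)\le0$. This gives $0\le\psi(c)+\frac12\le(\ell-\frac12)s_0^2$, from which (2.16) follows.

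The function $cs^2$ also satisfies (2.16). So a convex combination $P$ of $P_0$ and $cs^2$ satisfies (2.16), with $P(\frac13)=c/9$ and $P(1)=f$. Put

$$\varphi^0(s,h)=\min\Big\{\mu d^2,\ P(|s|)+\tfrac12(d^2-s^2)\Big\}.$$

Both branches satisfy the first two bounds in (2.14), and the first branch satisfies the third. For the second branch the expression in the third bound is

$$|s|P'(|s|)-P(|s|)+\tfrac12(d^2-s^2).$$

By (2.16), it is at least $-\ell s^2$ and at most the value of this branch. That value is at most $\mu d^2$ wherever the branch is active. Hence $\varphi(s,h)=t^2\varphi^0(s/t,h/t)$ satisfies (2.14) and (2.15).

*Step 2: extremal data.* Let $\Lambda$ be the unit ball of the norm dual to $N$. It contains $(\eta,\omega)$ whenever $p\mapsto p\eta+\omega$ is a supporting line of the convex function $u_t$. Also $|\eta|\le g_1$ on $\Lambda$, with equality at some point $(g_1,\omega^0)$.

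Fix $p\in\mathbb R$. For $u=u_t$, let $(c,f,v)$ attain the maximum in (2.3), and let $\gamma$ attain the minimum in (2.2) for this $c$. Choose a supporting line $(\eta',\omega')$ of $u_t$ at $-2p$. By the optimality condition for $\gamma$, there is a supporting line $(\eta'',\omega'')$ at $2\gamma$ for which

$$e=3Z(c)-g_2+2g_2\eta''$$

satisfies $e\ge0$ if $\gamma<1$, and $e\le0$ if $\gamma>0$. Put

$$\varepsilon=1+\gamma e/g_2,\qquad\zeta=g_2(\varepsilon-2\eta'')/3.$$

Substitution gives $g_2(\varepsilon+\omega'')=\Gamma_{u_t}(c)$. We claim that

$$|\varepsilon|\le1,\qquad-Z(-f)\le\zeta\le Z(c).$$

If $\gamma<1$, then $\varepsilon=1$ and $\zeta=Z(c)-e/3\le Z(c)$. Moreover $\zeta\ge g_2(1-2g_1)/3\ge-Z(-f)$ by (2.1). If $\gamma=1$, then $\zeta=Z(c)$ and $1\ge\varepsilon=3Z(c)/g_2+2\eta''\ge-1$, again by (2.1). This proves the claim.

Write $\zeta=\theta Z(c)-(1-\theta)Z(-f)$ with $\theta\in[0,1]$. The function $\varphi=\theta\varphi_{c,f}-(1-\theta)\varphi_{-f,-f}$ satisfies (2.14) and

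$$\varphi(t,0)=ft^2,\qquad|\zeta t^2-\varphi(t/3,\,2tg_1/3)|\le\ell g_2^2t^2. \tag{2.17}$$

Finally, define

$$\eta=t(v-f-\eta'),\qquad\omega=t\Big(\frac32g_2(\varepsilon+\omega'')-\frac12(v-\omega')-f\Big). \tag{2.18}$$

By (2.3), $p'\eta+\omega\le u_t(p')$ for all $p'$, with equality at $p'=p$. Thus $(\eta,\omega)\in\Lambda$. As $p$ varies, the closed symmetric convex hull of these points has support function $N$, so it equals $\Lambda$.

*Step 3: proof of (i) and (ii).* Let $k>1$ satisfy $kg_3<1$. The set $\Lambda/k$ is a compact subset of the interior of $\Lambda$. It is therefore contained in the symmetric convex hull of finitely many points $(\eta_j,\omega_j)$, $1\le j\le m$, from Step 2. Give all the associated data the index $j$.

Let $V=\mathbb R^m$ with the max-norm, and put $y=t(\eta_j)_j$ and $w=t(\omega_j)_j$. For each $(\eta,\omega)\in\Lambda$ there is a functional on $V$, of norm at most $k$, that takes the values $t\eta,t\omega$ at $y,w$. In particular,

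$$\|py+qw\|\ge tN(p,q)/k. \tag{2.19}$$

Let $\lambda_j'$, $\lambda_j''$ and $h$ be such functionals for $(\eta_j',\omega_j')$, $(\eta_j'',\omega_j'')$ and $(g_1,\omega^0)$.

Take $X=\mathbb R\times V$ with norm $|a|+\|b\|$, and identify $V$ with $\{0\}\times V$. Put $x=(t,0)$ and $z=(x+2y)/3$. Define maps from $X$ into $V$ by

$$Q(a,b)=\big(\varphi_j(a,h(b))\big)_j,$$

$$E(a,b)=t\big(v_ja+\lambda_j'(b)\big)_j,\qquad G(a,b)=tg_2\big(\varepsilon_ja-\lambda_j''(b)\big)_j. \tag{2.20}$$

The map $(a,b)\mapsto(a,h(b))$ is onto $\mathbb R^2$, and $|a|+|h(b)|\le k\|(a,b)\|$. So $Q$ is $k^2$-admissible by (2.14). Furthermore,

$$\|E\|\le kt,\qquad\|G\|\le kg_2t,\qquad g_2t\le k\|z\|,\qquad Gz=t^2(\zeta_j)_j.$$

By (2.17) and $|v_j-f_j|\le\ell$, the pairs $(x,E)$ and $(z,G)$ satisfy (2.13) with $\kappa=k^2$.

The same data can be placed in a max-norm space. Indeed, $(a,b)\mapsto(b_j\pm a)_{j,\pm}$ embeds $X$ isometrically in $\mathbb R^{2m}$. Extend the two functionals $a\pm h(b)$ and the components of $E$ and $G$ by the Hahn–Banach theorem. Since $|a|+|h|=\max|a\pm h|$, all the bounds above persist.

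Apply Lemma 2.3 with $\kappa'=k^3$, and let $F=I+\tilde Q$. The operators $I+E$ and $C$ are invertible, because $kg_3<1$. By (2.18), the vectors $y$ and $w$ solve (2.9) and (2.10). So one step from $x$ gives $(1-\beta)y+\beta w$, whose norm is at least $g(t)t/k$ by (2.19).

The rescaled map $\xi\mapsto k^3F(\xi/k^3)$ is an example, and its iterates are those of $F$ multiplied by $k^3$. It has a starting point of norm $k^3t$ for which $\|x_1\|\ge k^2g(t)t$. Use this with $t/k^3$ in place of $t$ and let $k\downarrow1$. Continuity of $g$ gives (i).

If $r>\rho$, Lemma 2.1(c) provides $t<\min\{r,R\}$ with $g(t)t>r$. By (i), some example has $\|x_0\|<r<\|x_1\|$. This proves (ii).

*Step 4: proof of (iii).* Here $\ell=\frac32$. Take $t=\rho$, keep $V,y,w$ from Step 3, and put $\xi=(1-\beta)y+\beta w$. From (2.19) and $(\eta_j,\omega_j)\in\Lambda$ we get $t/k\le\|\xi\|\le t$. Choose a functional $s$ on $V$ with $s(\xi)=t$ and $\|s\|\le k$.

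On $V\times V$ with the sum norm, define

$$Q(a,b)=\big(s(b)^2\mathbf f,\ s(a)^2\mathbf f\big),\qquad\mathbf f=(f_j)_j .$$

Since $\|\mathbf f\|\le\frac12$, we have $\|Q'(\cdot)\|\le k^2\|\cdot\|$ and $\|Q(\cdot)\|\le\frac12k^2\|\cdot\|^2$. As $\ell=\frac32$, the map $Q$ is $k^2$-admissible, and the second inequality in (2.13) follows from the first.

At $(\xi,0)$ and $(\xi/3,2y/3)$ prescribe the derivatives (2.20), with $a$ replaced by $s(a)$ and with values in the second factor. They satisfy (2.13) with $\kappa=k^2$, as in Step 3. At $(0,\xi)$ and $(2y/3,\xi/3)$ prescribe the derivatives obtained by exchanging the two factors. The four points are distinct and nonzero, since $y,w$ are linearly independent by (2.19) and $\beta\ne0$.

Lemma 2.3 and (2.18) now give an operator for which (1.2) interchanges $(\xi,0)$ and $(0,\xi)$. After rescaling we obtain an example with a two-cycle of norm at most $k^3\rho$. Choose $k$ so that $k^3\rho<r$. □

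The function $u_t$ can always be computed by iterating the contraction $T_t$. In many cases it is explicit. Evaluating at the vertices $\pm(\mu,2\mu)$, $\pm(2\mu-\ell,2\mu)$, $\pm(-\mu,\ell-\mu)$ of $K_0$ gives

$$\sigma_0(p):=\max_{K_0}\big\{(p-\tfrac12)v-(p+1)f\big\}=\mu(2-p)+(\ell+\mu)(p-\tfrac12)_++(\ell-\mu)(-1-p)_+ .$$

Put

$$S(p)=t\sum_{i\ge0}(t/2)^i\sigma_0((-2)^ip),\qquad J(\gamma)=\frac{3t\,\{3\gamma Z(-\mu)+g_2(1-\gamma+S(2\gamma))\}}{2(1-g_3)} .$$

**Proposition 2.5.** *For $0<t<R$,*

$$S+\min_{[0,1]}J\ \le\ u_t\ \le\ S+J(0). \tag{2.21}$$

*The left inequality is an equality if $L\le L_0$. Both are equalities if*

$$3Z(-\mu)\ge g_2\Big(1+\frac{2\mu t}{1+t}\Big), \tag{2.22}$$

*which always holds when $L\ge3L_0$. For $0<\alpha\le\frac43$, the right inequality gives*

$$g(t)\le(1-\beta)g_1+\beta\left[\frac{2(3\mu-\ell)t(1+t)}{4-t^2}+\frac{3tg_2(2-t+4\mu t)}{2(2-t)(1-g_3)}\right], \tag{2.23}$$

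*with equality under (2.22).*

*Proof.* We have $S\in\mathcal U_t$ and $S(p)=\frac t2S(-2p)+t\sigma_0(p)$. Choosing $\gamma=0$ in (2.2) shows that $T_t(S+J(0))\le S+J(0)$. The inequality $Z(c)\ge Z(-\mu)$ shows that $T_t(S+\min J)\ge S+\min J$. Lemma 2.1(a) gives (2.21).

Let $\ell\le\frac12$, so that $\mu=\ell$. On $K$ we have $f\ge\chi_c(1)=(c-2\ell)/3$, and hence $Z(c)\le Z(-\mu)+(f+\ell)/3$. For $\gamma\in[0,1]$ it follows that

$$(p-\tfrac12)(v-f)-\tfrac32f+\tfrac92\gamma Z(c)\le\ell|p-\tfrac12|+\tfrac32\ell+\tfrac92\gamma Z(-\mu)=\sigma_0(p)+\tfrac92\gamma Z(-\mu).$$

Taking for $\gamma$ a minimizer of $J$, we get $T_t(S+\min J)\le S+\min J$. So equality holds on the left.

The function $J$ is convex and $S'(0)=-\mu t/(1+t)$. Thus (2.22) says that $J'(0)\ge0$, and then $\min J=J(0)$. If $\ell=\frac32$, then $3Z(-\mu)=6g_2^2-\frac13\ge3g_2^2=g_2(1+2g_1)$, which implies (2.22).

For $0<\alpha\le\frac43$ we have $p=1/\beta-1\ge\frac12$. The points $(-2)^ip$ then lie alternately in $[\frac12,\infty)$ and $(-\infty,-1]$, where $\sigma_0$ is affine. Summing the geometric series, and using $S(0)=4\mu t/(2-t)$, gives (2.23). □

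We turn to a second convergence result, under the stronger condition

$$\|F'(x^\star)^{-1}(F'(x)-F'(x'))\|\le\bar L\|x-x'\|\qquad(x,x'\in D). \tag{2.24}$$

Put

$$\tau(p)=\frac{|p+1|}{18}+\int_{1/3}^1\Big|(p+1)s-\frac32\Big|\,ds .$$

For $0\le t<5-\sqrt{19}$ define

$$\bar g(t)=|\beta|\left[3\sum_{i\ge0}\Big(\frac t{3-t}\Big)^{i+1}\tau\big((-2)^i(1/\beta-1)\big)+\frac{t^2(18-t)}{2(3-2t)(6-10t+t^2)}\right].$$

The quotient $\bar g(t)/t$ is increasing and unbounded, so $\bar g(t)=1$ has a unique root $\bar\rho$. We have $\tau(1)=25/72$, and $\tau(p)=|p-1|/2$ for $p\le-1$ and for $p\ge7/2$. For $\alpha=1$ this gives

$$\bar g(t)=\frac{25t}{48(3-t)}+\frac{t^2}{4(1-t)}+\frac{t^2(18-t)}{4(3-2t)(6-10t+t^2)},\qquad\bar\rho=0.538\ldots$$

**Theorem 2.6.** *Suppose that (C₁) and (2.24) hold, $0<r\le\bar\rho/\bar L$ and $U(x^\star,r)\subseteq D$. Then for every $x_0\in U(x^\star,r)$ the sequence (1.2) is well defined, remains in $U(x^\star,r)$ and converges to $x^\star$. Moreover,*

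$$\|x_{n+1}-x^\star\|\le\bar g(\bar L\|x_n-x^\star\|)\,\|x_n-x^\star\|.$$

*Proof.* Normalize so that $\bar L=1$, and use the notation of the proof of Theorem 2.2 with $\ell=\frac12$. Since $t<2/3$, we have $g_1<1$, so $y,z\in U(0,r)$. Put $G_0=Q'(x/3)$, $G_1=E-G_0$ and $G_2=G-G_0$. Their norms are at most $t/3$, $2t/3$ and $2tg_1/3$, respectively. For $t<5-\sqrt{19}$,

$$\|C-I\|=\|G_0-\tfrac12G_1+\tfrac32G_2\|\le\tfrac23t+tg_1<1 .$$

Identity (2.11) becomes

$$py+w=\Big[(p-\tfrac12)Ex+\tfrac32G_0x-(p+1)Q(x)\Big]-G_0(py+w)+\tfrac12G_1(-2py+w)+\tfrac32G_2(x-w).$$

For a functional $\lambda$ of norm one, the function $b(s)=\lambda Q'(sx)x$ vanishes at $0$ and has Lipschitz constant at most $t^2$. The value of $\lambda$ on the square bracket is

$$\int_0^1\big((p+1)s-\tfrac32\mathbf 1_{\{s>1/3\}}\big)b'(s)\,ds .$$

So the bracket has norm at most $t^2\tau(p)$, and

$$(1-t/3)\,\nu(p)\le t\tau(p)+\frac t3\nu(-2p)+tg_1(1+\nu(0)). \tag{2.25}$$

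At $p=0$, where $\tau(0)=11/18$, this gives

$$1+\nu(0)\le\frac{1-t/18}{1-2t/3-tg_1}.$$

Now iterate (2.25). The remainder tends to zero, because $\nu$ grows at most linearly and $2t/(3-t)<1$. We obtain $|\beta|\nu(1/\beta-1)\le\bar g(t)$, and induction completes the proof. □

**Remarks 2.7.**

1. The radius $\rho/L_0$ strictly exceeds both radii of [5], for all $\alpha,L_0,L,M$. To see this, take $L_0=1$. We have $x^+-y=\frac32\beta C^{-1}(G-E)(x-y)$, so Theorem 2.4(i) implies

$$g\le g_1+|\beta|\,\frac{3t(1+g_2)}{2(1-g_3)}\min\Big\{1+g_1,\frac{1+t/2}{1-t}\Big\}.$$

   The contraction factors in Theorems 2.1 and 2.2 of [5] are

$$\tilde g_1+|\beta|\,\frac{3t(1+\tilde g_2)}{2\,(1-t-\frac32t(1+\tilde g_2))}\,\tilde m .$$

   Here $\tilde g_1=\frac{Lt}{2(1-t)}\ge g_1$ and $\tilde g_2=\tilde g_1+\frac{M}{3(1-t)}\ge g_2$, since $M\ge1$. The factor $\tilde m$ is $1+\tilde g_1$ or $M/(1-t)$. The parenthesis in the denominator is positive in the range used there and is at most $1-g_3-2t$. Since $(1+t/2)(1-g_3-2t)<1-g_3$, both factors exceed $g(t)$ for $t>0$.

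2. Condition (C₂) implies (C₃) with $L=3L_0$, and (C₄) with $M=2$. Hence the case $\ell=\frac32$ gives the optimal radius under (C₁) and (C₂) alone. Also, $\rho/L_0$ remains optimal if (C₄) is added with $M\ge2$. We do not determine the optimal radius when a smaller $M$ is prescribed.

3. Optimality refers to the class of all Banach spaces and all admissible domains $D$. A larger radius may hold in a particular space. For $L<3L_0$ the failure exhibited is that an iterate leaves $D$; we have constructed cycles only for $L\ge3L_0$. Theorem 2.6 is a sufficient condition only.

## 3. Numerical examples

In both examples $\alpha=1$.

**Example 3.1.** Table 1 compares $\rho$ with the larger of the two radii of [5]. The latter is computed with $M=1$, its most favourable value.

| $L/L_0$ | $L_0\times$ radius of [5] | $\rho$ |
|---|---|---|
| 1 | 0.206… | 0.422… |
| 2 | 0.185… | 0.362… |
| 3 | 0.171… | 0.326… |

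*Table 1. Convergence radii for Jarratt's method.*

The first row uses the left side of (2.21), whose minimum is attained at $\gamma=1/16$ for $t$ near $\rho$. The other two rows use (2.23), since (2.22) holds near $\rho$. In particular, under (C₁) and (C₂) alone,

$$g(t)=\frac{3t}{4(1-t)}+\frac{t(1+2t)(2+t)}{2(2-t)(2-4t-t^2)}.$$

**Example 3.2.** The test function of [5] is $F(x)=x^3\ln x^2+x^5-x^4$, with $F(0)=0$, on the interval $(-1/2,5/2)$, and $x^\star=1$. With the constants $L_0=L=\bar L=96.662907$ and $M=1.0631$ used there, the radii reported in [5] are $0.002116\ldots$ and $0.002026\ldots$. With the same $L_0$, $L$ and $\bar L$, Theorem 2.2 gives a radius greater than $0.00436$, and Theorem 2.6 gives one greater than $0.00556$.
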